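# Optimal feedback control of Markov jump processes: lattice asymptotics, algorithms and the accuracy threshold $N^{-7/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming for a stochastic reaction network visits a number of states that grows like a power of the copy number $N$. The limiting ODE avoids this growth, at the price of an error of order $N^{-1/2}$ in the optimal cost. We ask which accuracy can be reached at a cost polynomial in $\log N$.

We fix the numbers of species and control stages and take a finite control set. Near the ODE trajectories, the rates and costs are assumed to be polynomials, with rates bounded away from zero. We construct a deterministic algorithm, polynomial in the bit length of the problem, which computes the optimal cost and a feedback policy with error $N^{-7/4}$ times a power of that length. We then prove that achieving any exponent larger than $7/4$ is #P-hard, already for four species, three stages and polylogarithmically many controls. For open loop control, every exponent can be achieved.

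## 1. Introduction

A well-mixed reaction system is commonly described by a Markov jump process that records the copy number of each species. If there are $n$ species with copy numbers of order $N$, even the region of typical fluctuations contains about $N^{n/2}$ states. Optimal feedback control is therefore expensive, because Bellman's equation calls for a minimization at each of these states.

Zhang, Hartmann and von Kleist [19] studied this difficulty for controls that can be switched at fixed stages. Using Kurtz's limit theorem [9], they proved that the optimal open loop policy of the limiting ODE loses at most $O(N^{-1/2})$ against the best feedback policy. In their experiments, feedback has a visible effect when several open loop policies compete. To recover this gain they proposed a heuristic hybrid algorithm, which solves Bellman's equation on states sampled near good open loop trajectories. How far the curse of dimensionality in $N$ can actually be lifted was left open.

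In this article we answer that question for a fixed number of species and stages, a finite control set, polynomial rates and costs, and rates that stay positive along the ODE trajectories. Let $\sigma$ be the bit length of the problem, with $N$ written in binary. For a fixed model, $\sigma=O(\log N)$. There are two main results.

1. The optimal cost and a near-optimal feedback policy can be computed in time $\sigma^C$ with error $\sigma^CN^{-7/4}$ (Theorem 4.1). No uniqueness of the ODE optimizer and no regularity of the switching surfaces is assumed.
2. For every $\kappa>7/4$, either task with error $\sigma^CN^{-\kappa}$ is #P-hard (Theorem 5.3). The hard instances have four species, three stages and polylogarithmically many controls.

Thus, unless P = NP, the best exponent for this class is exactly $7/4$. The constant $C$ depends on the fixed data, including the numbers of species and stages.

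The exponent arises as $\frac12+1+\frac14$. The value function varies by $N^{-1/2}$ over the region of fluctuations. Its kinks along the switching surfaces interact with the integer lattice, which produces a relative correction of order $N^{-1}$. The part of this correction that comes from nearly flat pieces of the surfaces can be found by Diophantine approximation. What remains is smaller by a further factor $N^{-1/4}$, and for a conical switching surface it counts the solutions of subset sum problems.

### Related work

Error bounds for the ODE approximation of controlled population processes were also obtained in [4, 5]. Faster rates usually require nondegeneracy. For example, [3] proves the rate $N^{-1}$ in diffusive mean field control where the limiting optimizer is unique and stable. Closest to our aim is the work of Yan, Wang and Ying [17]. They use a Gaussian approximation to reach an optimality gap $\tilde O(N^{-1})$ for degenerate restless bandits with a unique fluid optimum. Their model has budget constraints and is not a special case of ours. We know of no earlier result that locates the computational threshold for staged control of reaction networks.

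Sparse sampling [8] has a cost independent of the state space, but that cost grows like a power of the inverse error, hence like a power of $N$ here. Hardness results for population control, such as [6], let the number of types grow.

Several tools are borrowed. Lemma 3.2 is a local form of van Kampen's expansion [16]. Lemma 3.3 combines van der Corput's estimates [7] with Yomdin's quantitative Sard argument [18]. The encoding of subset sums by quadratic congruences follows an idea of Manders and Adleman [12]. The appendix uses holomorphic charts in the spirit of Yomdin and of Binyamini and Novikov [2]. High-precision volumes of a fixed semialgebraic set were computed by another method in [10].

### Outline

Section 2 describes the model and the notion of accuracy. Section 3 expands the transition probabilities and evaluates lattice sums across switching surfaces. The algorithm is given in Section 4 and the hard example in Section 5. Appendix A contains an integration lemma.

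## 2. Mathematical setup

### 2.1. Controlled Markov jump processes

Fix positive integers $n,K,M_0$ and a finite set $\mathcal L\subset\mathbb Z^n$ of jumps that generates $\mathbb Z^n$ as a group. We call these data the *format*. An *instance* consists of an integer $N\ge2$, a state $x_0\in\mathbb Z^n$, a finite control set $\mathcal A$, and polynomials
$$\lambda_l^\nu,\quad r(\cdot,\nu),\quad \phi(\cdot,\nu),\quad \psi\ \in\ \mathbb Q[z_1,\dots,z_n],\qquad l\in\mathcal L,\ \nu\in\mathcal A .$$
Its length in bits is $\sigma\ge\max(2,\log_2N,|\mathcal A|)$.

**Jump rates.** Under the control $\nu$, the process $x(t)$ jumps from $x$ to $x+l$ at rate $N\lambda^\nu_l(x/N)$. Its density is $z(t)=x(t)/N$.

**Controls and cost functional.** At each stage $k=0,\dots,K-1$, a control $\nu_k$ is chosen for the interval $[k,k+1)$. In a feedback policy $u$, it is a function of $x(k)$. In an open loop policy, it is fixed in advance. The cost is
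$$J_N(u)=\mathbf E\Big[\sum_{k=0}^{K-1}\Big(r(z(k),\nu_k)+\int_k^{k+1}\phi(z(t),\nu_k)\,dt\Big)+\psi(z(K))\Big].$$
The optimal feedback cost is $U_N=U_N(x_0,0)$, where $U_N(x,K)=\psi(x/N)$, $U_N(x,k)=\min_\nu Q_N(x,k,\nu)$ and
$$Q_N(x,k,\nu)=r(x/N,\nu)+\mathbf E^\nu_{k,x}\Big[\int_k^{k+1}\phi(z(t),\nu)\,dt+U_N(x(k+1),k+1)\Big].\tag{2.1}$$

### 2.2. Limiting process and underlying assumptions

Put $F^\nu=\sum_l l\lambda^\nu_l$. Each open loop policy defines a solution of $\dot{\tilde z}=F^{\nu_k}(\tilde z)$ with $\tilde z(0)=x_0/N$. Let $\Omega$ be the set of points within distance $1/M_0$ of these trajectories.

**Assumption 1.** All degrees and coefficients are at most $M_0$ in absolute value. The ODE solutions exist on $[0,K]$, and $\Omega\subset[-M_0,M_0]^n$.

**Assumption 2.** We have $\lambda_l^\nu\ge1/M_0$ on $\Omega$ for all $l,\nu$.

**Assumption 3.** The polynomials describe the rates and costs on $\Omega$. Elsewhere the rates and costs may be arbitrary, provided that the process does not explode. The functions $|r|,|\phi|,|\psi|$ are everywhere at most $M_0$.

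**Order of an algorithm.** Algorithms are deterministic, and time is counted in bit operations. Constants $C$ may depend on the format and on a prescribed order of accuracy, but not on the instance. We write $a\lesssim b$ for $a\le\sigma^Cb$.

An algorithm has *order $\kappa$ for the value* if it returns $U_N$ with error $\lesssim N^{-\kappa}$ in time $\lesssim1$. It has *order $\kappa$ for the policy* if it maps the instance, $k$ and $x$ to a control in polynomial time, and the resulting policy satisfies $J_N(u)-U_N\lesssim N^{-\kappa}$.

Since costs are bounded, any output meets these error bounds when $N$ is below a fixed power of $\sigma$. We therefore assume $N\ge\sigma^C$ whenever this is convenient.

### 2.3. Applications

Mass-action networks are covered as long as the densities stay in a compact subset of the open positive orthant. The coefficients belong to the instance, so a propensity such as $z(z-1/N)$ is allowed. Conservation laws are removed by taking coordinates on the lattice generated by the reactions.

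In particular, the birth-death and predator-prey dynamics of [19] are covered, for instance with quadratic tracking costs cut off far from the trajectories. The absolute-value running costs used in the experiments of [19] are not covered.

## 3. Asymptotic analysis of the optimal control problem

### 3.1. Local expansion of the transition probabilities

A *node* is a word $\mathbf a\in\mathcal A^k$ with $0\le k\le K$. Let $\tilde z_{\mathbf a}$ be the ODE state at time $k$ under $\mathbf a$. Choose an integer point $x_{\mathbf a}$ with $|x_{\mathbf a}-N\tilde z_{\mathbf a}|_\infty\le1$, taking $x_\emptyset=x_0$. For a large integer constant $C_0$, define the window
$$W_{\mathbf a}=\{x\in\mathbb Z^n:|x-x_{\mathbf a}|_\infty\le R_k\},\qquad R_k=C_0^k\,\sigma\lceil\sqrt N\rceil .$$

**Lemma 3.1.** *Start at time $k$ from $x\in W_{\mathbf a}$ and apply $\nu$. Except with probability $Ce^{-\sigma^2/C}$, the density stays in $\Omega$ during the stage and $|x(k+1)-x_{\mathbf a\nu}|_\infty\le R_{k+1}/2$.*

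*Proof.* Until the exit from $\Omega$, the martingale part of $x(t)$ has bounded jumps and predictable variation at most $CN$. By Bernstein's inequality it stays below $\sigma\sqrt N$, except with the stated probability. Gronwall's inequality then gives $|x(t)-N\tilde z(t)|\le CR_k<N/M_0$, with $C$ independent of $C_0$. Both claims follow. ∎

The exceptional probability is smaller than any fixed power of $1/N$. In the next lemma we shift the stage to $[0,1]$ and put $\varepsilon=N^{-1/2}$. We write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$.

**Lemma 3.2.** *Fix an integer $J\ge1$. For $x\in W_{\mathbf a}$ and $y\in\mathbb Z^n$, set $\xi=\varepsilon(x-N\tilde z_{\mathbf a})$ and $\eta=\varepsilon(y-N\tilde z_{\mathbf a\nu})$. Then*
$$\mathbf P^\nu_x(x(1)=y)=\varepsilon^n\Big[\varphi_\Sigma(\eta-A\xi)\big(1+\varepsilon\,\pi(\xi,\eta)\big)+O(\sigma^C\varepsilon^J)\Big],\tag{3.1}$$
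$$\mathbf E^\nu_x\int_0^1\phi(z(t),\nu)\,dt=\int_0^1\phi(\tilde z(t),\nu)\,dt+\varepsilon\chi(\xi)+O(\sigma^C\varepsilon^{J+1}).\tag{3.2}$$
*Here $A,\Sigma,\Sigma^{-1}$ are bounded matrices, and $\pi,\chi$ are polynomials with bounded degrees and coefficients. They can all be computed to $p$ bits in time polynomial in $\sigma$ and $p$.*

*Proof.* We omit $\nu$. By Lemma 3.1 we may change the rates outside $\Omega$ so that the $\lambda_l$ are smooth, at least $1/(2M_0)$, and bounded together with each of their derivatives. We may likewise take $\phi$ smooth with bounded derivatives. By Gronwall's inequality and the Burkholder inequality, each fixed moment of $\eta(t)=\varepsilon(x(t)-N\tilde z(t))$ is then $\lesssim1$.

*Step 1: low frequencies.* The generator of $\eta(t)$ is
$$\mathcal Gu=\varepsilon^{-2}\sum_l\lambda_l(\tilde z+\varepsilon\eta)\,[u(\eta+\varepsilon l)-u(\eta)]-\varepsilon^{-1}F(\tilde z)\cdot\nabla u .$$
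Taylor's formula gives $\mathcal G=\sum_{j\le J}\varepsilon^jG_j+O(\varepsilon^{J+1})$. The remainder grows polynomially in $\eta$ and involves at most $J+3$ derivatives. Each $G_j$ is a combination of terms $\eta^\alpha\partial^\beta$ with $|\alpha|+|\beta|=j+2$, and
$$G_0=DF(\tilde z)\eta\cdot\nabla+\tfrac12\sum_l\lambda_l(\tilde z)(l\cdot\nabla)^2 .$$
Solve $\dot A_t=-A_tDF(\tilde z)$ and $\dot\Sigma_t=-\sum_l\lambda_l(\tilde z)(A_tl)(A_tl)^T$ with $A_1=I$, $\Sigma_1=0$. Set $A=A_0$ and $\Sigma=\Sigma_0$. Assumption 2 gives $\Sigma\ge I/C$. The function
$$u_0=\exp\big(i\omega\cdot A_t\eta-\tfrac12\omega\cdot\Sigma_t\omega\big)$$
satisfies $(\partial_t+G_0)u_0=0$. For $1\le j\le J$, solve
$$(\partial_t+G_0)u_j=-\sum_{m=1}^jG_mu_{j-m},\qquad u_j(1,\cdot)=0 .$$
These equations have solutions $u_j=u_0\pi_j$ with $\pi_j$ polynomial in $(\eta,i\omega)$. Indeed,
$$u_0^{-1}(\partial_t+G_0)(u_0\pi_j)=\partial_t\pi_j+G_0\pi_j+\sum_l\lambda_l(\tilde z)(i\omega\cdot A_tl)\,l\cdot\nabla\pi_j$$
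does not raise the total degree, so the coefficients solve a finite linear ODE system. Dynkin's formula for $u=\sum_{j\le J}\varepsilon^ju_j$ yields, for a constant $C_1$,
$$|\mathbf Ee^{i\omega\cdot\eta(1)}-u(0,\xi)|\lesssim\varepsilon^{J+1}(1+|\omega|)^{C_1}.\tag{3.3}$$
For (3.2), use the same hierarchy with zero terminal data and with the Taylor coefficients of $-\phi(\tilde z+\varepsilon\eta)$ added to the right-hand sides. Its solutions are polynomials in $\eta$, and the first is $\int_t^1\phi(\tilde z)\,ds$.

*Step 2: high frequencies.* Let $p_t$ be the probability mass function of $x(t)$, and put $D_lf(y)=f(y+l)-f(y)$. Let $D^\alpha$ be a product of $m=|\alpha|$ coordinate differences. For $f=D^\alpha p_t$, the master equation gives, in $\ell^2(\mathbb Z^n)$,
$$\tfrac12\tfrac d{dt}\|f\|^2=N\sum_l\langle D_lf,\,D^\alpha(\lambda_lp_t)\rangle .$$
Since $2fD_lf=D_l(f^2)-(D_lf)^2$, summation by parts gives
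$$N\langle D_lf,\lambda_lf\rangle\le C\|f\|^2-\frac N{4M_0}\|D_lf\|^2 .$$
The function $D^\alpha(\lambda_lp_t)-\lambda_lf$ is a sum of shifted differences of $p_t$ of orders $j<m$, with coefficients $O(N^{j-m})$. Moreover, $\sum_l\|D_lf\|^2$ is comparable to $\sum_i\|D_{e_i}f\|^2$, because $\mathcal L$ generates $\mathbb Z^n$. For $E_m=N^m\sum_{|\alpha|=m}\|D^\alpha p_t\|^2$, Young's inequality therefore gives
$$\dot E_m\le-c_mE_{m+1}+C_m(E_0+\dots+E_m),\qquad c_m>0.$$
For small $c>0$, the sum $\mathcal E=\sum_{j\le m}(ct)^jE_j$ satisfies $\dot{\mathcal E}\le C\mathcal E$ and $\mathcal E(0)=1$. Hence $E_m(1)\le C$ for each fixed $m$. Parseval's identity and the Cauchy–Schwarz inequality give, for $\delta>0$,
$$\int_{\theta\in[-\pi,\pi]^n,\ |\theta|\ge\varepsilon^{1-\delta}}|\hat p_1(\theta)|\,d\theta\le C\varepsilon^{\delta m}.\tag{3.4}$$

*Step 3: inversion.* Take $\delta=1/(C_1+n)$ and $m\ge(J+n)/\delta$. In the Fourier inversion formula put $\theta=\varepsilon\omega$, and use (3.3) for $|\omega|\le\varepsilon^{-\delta}$ and (3.4) elsewhere. The function $u(0,\xi)$ is a Gaussian in $\omega$ times a polynomial, and its inverse transform is the main term of (3.1).

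Finally, all coefficients come from polynomial ODE systems of bounded size. Their solutions are bounded and holomorphic in a fixed complex neighborhood of the time interval. A bounded number of Taylor steps of order $O(p)$ computes them to $p$ bits. ∎

### 3.2. Lattice sums across switching surfaces

In this subsection and in the appendix, $\sigma$ is the length of the input at hand. Polynomials are written with all their coefficients, and the number of variables is bounded.

Call a semialgebraic set or function *simple* if a defining formula can be computed in time $\lesssim1$. In bounded dimension, cylindrical decomposition and quantifier elimination take polynomial time [1, Chapters 5 and 11]. We use the following standard consequences.

- First-order definitions with boundedly many variables, such as those of images and derivatives, preserve simplicity. A simple map has a simple right inverse on its image.
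- Outside the zero set of a nonzero polynomial of degree $\lesssim1$, the domain of a simple function is open and the function is $C^2$.
- Any line meets a simple set in $\lesssim1$ points and intervals, which can be chosen so that given simple functions are $C^1$ and monotone on each interval.

Write $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. For a real $C^2$ function $f$ with monotone derivative on an interval $I$, the sum $S=\sum_{j\in I\cap\mathbb Z}e(f(j))$ obeys three classical estimates [7, Theorems 2.1 and 2.2], [15, Lemma 4.8]:

- **(a)** If $\Lambda\le|f''|\le8\Lambda$, then $S=O(|I|\Lambda^{1/2}+\Lambda^{-1/2}+1)$.
- **(b)** If $\|f'\|\ge\delta>0$, then $S=O(1/\delta)$.
- **(c)** If $|f'|\le\frac12$, then $S=\int_Ie(f(t))\,dt+O(1)$.

By partial summation, they remain true with a bounded monotone weight.

Let $\mu_R$ be the trapezoidal measure on $[-1,1]$, with mass $1/R$ at the interior points of $R^{-1}\mathbb Z$ and mass $1/(2R)$ at $\pm1$. We use the periodic Bernoulli functions
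$$B_1(t)=\{t\}-\tfrac12,\qquad B_2(t)=\{t\}^2-\{t\}+\tfrac16=\frac1{\pi^2}\sum_{q\ge1}\frac{\cos2\pi qt}{q^2}.$$

**Lemma 3.3.** *Let the integer $R\ge2$ be given in binary. Let $X\subset[-1,1]^d$ and $c,h:X\to[-1,1]$ be simple. Let $\mathfrak m$ be a product of $d$ measures, each equal to $\mu_R$ or to Lebesgue measure. Then $\int_Xc\,B_2(Rh)\,d\mathfrak m$ can be computed with error $\lesssim R^{-1/2}$ in time $\lesssim1$.*

*Proof.* For $d=0$ this is a single evaluation, so let $d\ge1$. Call a coordinate *discrete* if its measure is $\mu_R$. The zero set of a nonzero polynomial of degree $\lesssim1$ has $\mathfrak m$-measure $\lesssim1/R$, by induction on $d$. We may thus assume that $X$ is open, avoids the faces of the cube, and that $h$ is $C^2$.

Let $v$ range over the vectors $e_i$ and $e_i+e_j$. For each $v$, the measure $\mathfrak m$ inside the cube is a superposition, with bounded total weight, of measures giving mass $1/R$ to each point of a progression $\zeta+R^{-1}\mathbb Zv$. Estimates along such progressions can therefore be integrated.

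*Step 1: decomposition.* Put $k=\max_v|\partial_v^2h|$, which is comparable to the norm of the Hessian. Since $|h|\le1$, an interval in direction $v$ on which $|\partial_v^2h|>\varrho/8$ has length at most $C\varrho^{-1/2}$. So $\{k>R\}$ has measure $\lesssim R^{-1/2}$, and we discard it.

Let $\varrho$ range over the integer powers of $8$, starting from $\varrho_0\in[R^{-3/2},8R^{-3/2})$. Split the remaining set into the $O(\log R)$ parts
$$X_{\varrho_0}=\{k\le\varrho_0\},\qquad X_\varrho=\{\varrho/8<k\le\varrho\}\quad(\varrho>\varrho_0).$$

The image $\partial_ih(X_\varrho)$ consists of $\lesssim1$ points and intervals, of total length $\lesssim\varrho$. To see this, take a simple right inverse $s\mapsto\zeta(s)\in X_\varrho$. Its coordinates are bounded and piecewise monotone, so its length is $\lesssim1$. Differentiating $\partial_ih(\zeta(s))=s$ gives $1\le C\varrho|\zeta'(s)|$, and integration proves the claim.

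We can therefore split $X_\varrho$ into $\lesssim1$ simple pieces $Y$, each with a computable vector $\alpha\in\varrho\mathbb Z^d$ such that
$$|\nabla h-\alpha|_\infty\le\varrho\quad\text{on }Y.\tag{3.5}$$
For $\varrho>\varrho_0$, we also arrange that a single $v$ satisfies $\varrho/8<|\partial_v^2h|\le\varrho$ on $Y$. Fix a piece, and set
$$T_q=\int_Yc\,e(qRh)\,d\mathfrak m,\qquad q_*=\tfrac18\varrho^{-1/3}\le R^{1/2}.$$

*Step 2: large frequencies.* If $\varrho>\varrho_0$, apply (a) with $\Lambda=q\varrho/(8R)$ and $|I|\le CR\varrho^{-1/2}$. This gives
$$|T_q|\lesssim R^{-1/2}\big(q^{1/2}+(q\varrho)^{-1/2}\big).$$
Since $\varrho^{-1/2}q_*^{-3/2}$ is a constant,
$$\sum_{q>q_*}q^{-2}|T_q|\lesssim R^{-1/2}.\tag{3.6}$$
If $\varrho=\varrho_0$, then $q_*\ge R^{1/2}/16$, and (3.6) follows from $|T_q|\le2^d$.

*Step 3: small frequencies.* We may suppose $q_*\ge1$, so that $q_*\varrho\le1/(8q_*)$. Call $q\in[1,q_*]$ *resonant* if there is $p\in\mathbb Z^d$ with $|q\alpha_i-p_i|\le1/(4q_*)$ in every discrete coordinate and $p_i=0$ in the others.

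If $q\le q_*$ is not resonant, (3.5) gives $\|q\partial_ih\|\ge1/(8q_*)$ on $Y$ for some $i$. By (b), $|T_q|\lesssim q_*/R\le R^{-1/2}$. In particular, a piece without a resonant frequency can be discarded.

Otherwise let $q_0$ be the least resonant frequency, with vector $p_0$. This pair is found in polynomial time, because integer programming in bounded dimension is polynomial [11]. By minimality, $(q_0,p_0)$ is a primitive integer vector. Any other resonant pair satisfies
$$|q_0p-qp_0|_\infty\le\frac{q+q_0}{4q_*}<1,$$
so it is an integer multiple of $(q_0,p_0)$.

Put $g=q_0h-p_0\cdot\zeta$. For $q=jq_0$, we have $e(qRh)=e(jRg)$ on the support of $\mathfrak m$. If $jq_0\le q_*$, then $|j\partial_ig|\le\frac14+\frac18$ on $Y$ in each discrete coordinate. Applying (c) to these coordinates one at a time gives
$$\Big|T_{jq_0}-\int_Yc\,e(jRg)\,d\zeta\Big|\lesssim R^{-1}.$$
For $jq_0>q_*$, the integrals in this formula satisfy the bounds of Step 2, since $jg$ and $jq_0h$ have the same Hessian. Summing the Fourier series, we obtain
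$$\Big|\int_Yc\,B_2(Rh)\,d\mathfrak m-q_0^{-2}\int_Yc\,B_2(Rg)\,d\zeta\Big|\lesssim R^{-1/2}.$$
Lemma A.1 computes the last integral, and there are $\lesssim1$ pieces. ∎

**Theorem 3.4.** *Fix $n$. Given an integer $R\ge2$ in binary and rational polynomials $w,P_1,\dots,P_m$ of absolute value at most $1$ on $[-1,1]^n$, the lattice sum*
$$\int w\,\min_jP_j\,d\mu_R^{\otimes n}$$
*can be computed with error $\lesssim R^{-5/2}$ in time $\lesssim1$.*

*Proof.* For a continuous function $f$ of one variable with smooth pieces $[t_-,t_+]$, integration by parts gives
$$\int f\,d\mu_R-\int f\,dt=\frac1R\int f'B_1(Rt)\,dt=\frac1{2R^2}\sum_{\text{pieces}}\Big(\big[f'B_2(Rt)\big]_{t_-}^{t_+}-\int_{t_-}^{t_+}f''B_2(Rt)\,dt\Big).\tag{3.7}$$
Now let $f=w\min_jP_j$. Replace the factors $\mu_R$ by Lebesgue measure one at a time. At the $i$th replacement, take a cylindrical decomposition of the cube adapted to all differences $P_j-P_{j'}$, with $\zeta_i$ as the last variable. On each band $h_-<\zeta_i<h_+$ over a base cell, $f$ equals a single polynomial $wP_j$.

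By Markov's inequality for polynomials, the first three derivatives of $wP_j$ are $\lesssim1$. One more integration by parts shows that the terms containing $f''$ in (3.7) contribute $\lesssim R^{-3}$. The endpoint terms contribute $\lesssim1$ expressions
$$\pm\frac1{2R^2}\int c\,B_2(Rh_\pm)\,d\mathfrak m,\qquad c=\partial_i(wP_j)\big|_{\zeta_i=h_\pm},\quad |c|\lesssim1 .$$
After rescaling $c$, Lemma 3.3 computes them with error $\lesssim R^{-5/2}$. Lemma A.1 computes $\int f\,d\zeta$. ∎

## 4. Algorithms

Like the hybrid method of [19], the algorithm works near open loop trajectories. In each window it stores one polynomial for each control. On $W_{\mathbf a}$ we use the coordinate $\zeta=(x-x_{\mathbf a})/R_k\in[-1,1]^n$, and $\zeta'$ denotes the corresponding coordinate on $W_{\mathbf a\nu}$.

**Algorithm 1.** For $\mathbf a\in\mathcal A^K$, set $V_{\mathbf a}(\zeta)=\psi(x/N)$. For $k=K-1,\dots,0$ and each $\mathbf a\in\mathcal A^k$, perform the following steps for every $\nu$, and then set $V_{\mathbf a}=\min_\nu Q_{\mathbf a,\nu}$.

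1. Write $V_{\mathbf a\nu}=V_{\mathbf a\nu}(0)+\Theta\min_jP_j$, with $0<\Theta\lesssim N^{-1/2}$ and polynomials $|P_j|\le1$.
2. Take $J=3$ in Lemma 3.2. Approximate
$$p(\zeta,\zeta')=(\varepsilon R_{k+1})^n\varphi_\Sigma(\eta-A\xi)\big(1+\varepsilon\pi(\xi,\eta)\big)$$
within $N^{-2}$ by a rational polynomial $\sum_\beta\mathsf T_\beta(\zeta)w_\beta(\zeta')$, where the $\mathsf T_\beta$ are products of Chebyshev polynomials.
3. Use Theorem 3.4 to compute approximations $S_\beta$ of $\int w_\beta\min_jP_j\,d\mu_{R_{k+1}}^{\otimes n}$.
4. Form the following polynomial, rounding its coefficients with total error at most $N^{-2}$:
$$Q_{\mathbf a,\nu}(\zeta)=r(x/N,\nu)+\int_k^{k+1}\phi(\tilde z,\nu)\,dt+\varepsilon\chi(\xi)+V_{\mathbf a\nu}(0)+\Theta\sum_\beta S_\beta\mathsf T_\beta(\zeta).$$

The computed value is $V_\emptyset(0)$. At stage $k$ and state $x$, the computed policy takes the first node $\mathbf a\in\mathcal A^k$ with $x\in W_{\mathbf a}$ and minimizes $Q_{\mathbf a,\nu}(\zeta)$ over $\nu$. If there is no such node, it uses a fixed control.

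**Theorem 4.1.** *For every format, under Assumptions 1–3, Algorithm 1 has order $7/4$ both for the value and for the policy.*

*Proof.* We prove by backward induction that the polynomials are computed in time $\lesssim1$ and satisfy
$$\max_{x\in W_{\mathbf a}}|Q_{\mathbf a,\nu}(\zeta)-Q_N(x,k,\nu)|\lesssim N^{-7/4},\qquad\operatorname*{osc}_{[-1,1]^n}Q_{\mathbf a,\nu}\lesssim N^{-1/2}.\tag{4.1}$$
The terminal polynomial is exact and has oscillation $\lesssim N^{-1/2}$.

In Step 1, let $\Theta/3$ bound the oscillations of the polynomials defining $V_{\mathbf a\nu}$. Those whose value at $0$ exceeds the minimum by more than $2\Theta/3$ are never minimal. We drop them and normalize the others.

In Step 2, $\xi$ and $\eta$ are affine in $\zeta,\zeta'$ with coefficients $\lesssim1$. The Gaussian exponent is thus $\lesssim1$ in absolute value, and $\lesssim1$ terms of the exponential series suffice. The integral formula for Chebyshev coefficients gives $|w_\beta|\le2^n(\sup|p|+1)\lesssim1$.

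Lemmas 3.1 and 3.2 and the induction hypothesis give
$$\Big|\mathbf E^\nu_{k,x}U_N(x(k+1),k+1)-V_{\mathbf a\nu}(0)-\Theta\int p(\zeta,\cdot)\min_jP_j\,d\mu_{R_{k+1}}^{\otimes n}\Big|\lesssim N^{-7/4}.$$
Here the faces and the exterior of the window have negligible probability. The remainder in (3.1) contributes $\lesssim\Theta|W_{\mathbf a\nu}|\varepsilon^{n+3}\lesssim N^{-2}$.

The total error from Step 3 is $\lesssim\Theta R_{k+1}^{-5/2}\lesssim N^{-7/4}$. Together with (2.1) and (3.2), this proves the first bound in (4.1). The second follows from Step 4, since $\sum_\beta|S_\beta|\lesssim1$. There are at most $(K+1)\sigma^K$ nodes, so the total time is $\lesssim1$.

The statement about the value is now proved. For the computed policy $u$, Bellman's equation gives
$$J_N(u)-U_N=\sum_{k<K}\mathbf E\big[Q_N(x(k),k,\nu_k)-U_N(x(k),k)\big].$$
Each integrand is bounded, and by (4.1) it is $\lesssim N^{-7/4}$ whenever $x(k)$ lies in a window of level $k$. By Lemma 3.1, this fails only with negligible probability. ∎

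**Corollary 4.2.** *Under the same assumptions, the following hold for every $\kappa>0$.*

1. *The optimal open loop cost, and an open loop policy attaining it up to the same error, can be computed with error $\lesssim N^{-\kappa}$ in time $\lesssim1$.*
2. *If $n=1$, the feedback problem has algorithms of order $\kappa$.*
3. *For every $n$, some feedback policy with loss $\lesssim N^{-\kappa}$ can be stored in $\lesssim1$ bits and evaluated in polynomial time.*

*Proof.* All errors except that of Step 3 can be reduced to $\lesssim N^{-\kappa}$ by increasing $J$ and the working precision. For a fixed open loop policy there is only one $P_j$, and Step 3 can be done exactly by the formulas for sums of powers. For $n=1$, the same holds after isolating the roots of the differences $P_j-P_{j'}$. In general, the exact sums are rational numbers of length $\lesssim1$, which proves the third claim. ∎

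## 5. A hard example

We now show that for $\kappa>7/4$ the policies in Corollary 4.2(3) are hard to find. In this section, the constants in $O(\cdot)$ are absolute.

### 5.1. A production network with a conical switching surface

Take $n=4$, $K=3$, $x_0=0$ and $\phi=\psi=0$. The reactions $\emptyset\to S_i$ have rates $N,2N,N,\rho N$, where only $\rho$ depends on the control. For a large integer $L$, put
$$N=4^L,\qquad s=\lfloor\sqrt N/L\rfloor,\qquad\gamma=N^{-3/2}L^{-3},\qquad\beta=2N-\frac1s\sum_{j=0}^{s-1}\operatorname{dist}(j,s\mathbb Z)^2 .$$
The last sum has a closed form. Define
$$Ty=(y_1-y_3,\ y_2,\ y_1+y_3),\qquad Y^{(k)}(x)=T(x_1-kN,\ x_2-2kN,\ x_3-kN).$$

The instance depends on a parameter $v\in[-2,2]^3\cap\mathbb Q^3$, and we write $\bar v=Tv$. Each control has a *home* $c$, a rate $\rho$ and an affine reward $g(x)$. Its cost is
$$r(z,\nu)=(z_4-c)^4-g(Nz)$$
on $[-13,13]^4$, and zero elsewhere. In the table, $j_1,j_2,j_3$ range over the integers of absolute value at most $L^3$.

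| control | $c$ | $\rho$ | $g/\gamma$ |
|---|---|---|---|
| start | 0 | 1 | $0$ |
| left | 1 | 1 | $\sum_{i=1,2}(\bar v_i^2-2\bar v_iY_i^{(1)}-\beta)$ |
| right | 1 | 2 | $\bar v_3^2-2\bar v_3Y_3^{(1)}-\beta$ |
| $(j_1,j_2)$ | 2 | 1 | $\sum_{i=1,2}(2j_isY_i^{(2)}-j_i^2s^2)$ |
| $(j_3)$ | 3 | 1 | $2j_3sY_3^{(2)}-j_3^2s^2$ |

All coefficients of $g(Nz)$ are $O(1/L)$. Assumptions 1–3 therefore hold with $M_0=10^6$.

The optimal cost $U_N^v$ involves the $\mathbb Z^3$-periodic function
$$\Psi(v)=\sum_{\substack{(a,b)\in\mathbb Z^2\\ \gcd(a,b)=1}}\frac{\vartheta(v_1a^2+v_2ab+v_3b^2)}{(a^2+b^2)^{5/2}},\qquad\vartheta(\theta)=\sum_{j\ge1}\frac{\cos2\pi j\theta}{j^{5/2}} .$$

**Theorem 5.1.** *There are polynomials $\Pi_N$ of degree at most two such that, uniformly in $v$,*
$$U_N^v=\Pi_N(v)+c_*L^{-3}N^{-7/4}\,\Psi(v)+O(L^CN^{-2}).$$
*Here $c_*=(2\pi)^{-5/2}c_0$ and $c_0=2^{7/4}\Gamma(5/4)/\pi$.*

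*Proof. Step 1: the optimal policy.* Except with negligible probability, the increments over each stage are within $L\sqrt N$ of their means. At each stage, $z_4$ is then within $O(L/\sqrt N)$ of an integer. A control whose home is a different integer costs at least $1-o(1)$, while all rewards are $o(1)$. Hence the optimal policy plays *start*, then *left* or *right*, and then a control with the matching home. The quartic terms contribute $O(L^4N^{-2})$.

For $|Y|\le L^3s$, we have
$$\max_{|j|\le L^3}(2jsY-j^2s^2)=Y^2-\operatorname{dist}(Y,s\mathbb Z)^2 .$$
Each increment $Y_i^{(2)}(x(2))-Y_i^{(1)}(x(1))$ has mean zero and variance $2N$. It contains an independent Poisson summand of mean at least $N$. Its nontrivial Fourier coefficients modulo $s$ are thus at most $e^{-8N/s^2}\le e^{-8L^2}$.

Given $x(1)$, the expectation of the displayed maximum is therefore $(Y_i^{(1)})^2+\beta$, up to an error smaller than any power of $1/N$. With $Z=Y^{(1)}(x(1))-\bar v$, we obtain
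$$U_N^v=-\gamma\,\mathbf E\max\{Z_1^2+Z_2^2,\ Z_3^2\}+O(L^4N^{-2}).$$
Put $R=\sqrt{2N}$ and $q(\zeta)=\zeta_1^2+\zeta_2^2-\zeta_3^2$. The maximum equals $\frac12|Z|^2+\frac12|q(Z)|$, so
$$U_N^v=-\frac\gamma2(6N+|\bar v|^2)-\frac\gamma2R^2\,\mathbf E|q(Z/R)|+O(L^4N^{-2}).\tag{5.1}$$

*Step 2: reduction to a Gaussian lattice sum.* The possible values of $Z/R$ are $\zeta=T(y-v)/R$ with $y\in\mathbb Z^3$. Apply Lemma 3.2 with $J=3$ to the first three species, and expand to second order in $\bar v/R$. The probability of $\zeta$ is
$$2R^{-3}\big[\varphi(\zeta)\big(1+R^{-1}\pi_N(\zeta,v)\big)+O(L^CR^{-3})\big].$$
Here $\varphi$ is the standard Gaussian density. The polynomial $\pi_N$ has bounded degree and coefficients, and degree at most two in $v$. Values outside $|\zeta|\le L$ are negligible, so the remainder contributes $O(L^CR^{-3})$ to $\mathbf E|q(Z/R)|$.

Along each line, the derivative of $|q|\varphi\pi_N$ has bounded variation, with Gaussian decay in the distance of the line from the origin. The argument of (3.7) shows that its normalized lattice sum differs from its integral by $O(R^{-2})$. The term with $\pi_N$ thus contributes a quadratic polynomial in $v$, up to $O(R^{-3})$.

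It remains to sum $f=|q|\varphi$. Put $\hat f(\omega)=\int fe^{i\omega\cdot\zeta}d\zeta$. Poisson summation, justified by the absolute convergence proved below, gives
$$2R^{-3}\sum_yf\big(T(y-v)/R\big)=\sum_{k\in\mathbb Z^3}\hat f(2\pi Rk^*)\,e(k\cdot v),\qquad k^*=\Big(\frac{k_1-k_3}2,\ k_2,\ \frac{k_1+k_3}2\Big).\tag{5.2}$$
Note that $q(k^*)=k_2^2-k_1k_3$.

*Step 3: the Fourier transform.* The identity $|q|=\frac2\pi\int_0^\infty(1-\cos tq)\,t^{-2}dt$ and Gaussian integration give
$$\hat f(\omega)=\frac2\pi\int_0^\infty\frac{e^{-|\omega|^2/2}-\operatorname{Re}\Xi(t)}{t^2}\,dt,\qquad\Xi(t)=\frac{\exp\big(-\frac{|\omega|^2+2itq(\omega)}{2+8t^2}\big)}{(1-2it)(1+2it)^{1/2}} .$$
Let $|\omega|\ge1$. The function $\operatorname{Re}\Xi$ is even, and its second derivative on $[0,1]$ is $O(e^{-|\omega|^2/C})$. So the range $t\le1$ contributes $O(e^{-|\omega|^2/C})$, as does the term $e^{-|\omega|^2/2}$ for $t\ge1$.

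For $t\ge1$, the algebraic factor in $\Xi$ is $(2t)^{-3/2}e^{i\pi/4}(1+O(1/t))$. If $q(\omega)=0$, it follows that
$$\hat f(\omega)=-\frac1{2\pi}\int_0^\infty t^{-7/2}e^{-|\omega|^2/(8t^2)}dt+O(|\omega|^{-7/2})=-c_0|\omega|^{-5/2}+O(|\omega|^{-7/2}).\tag{5.3}$$
If $q(\omega)\ne0$, integrate by parts on $[1,\infty)$ against the phase $q(\omega)\,t/(1+4t^2)$. The amplitude divided by the derivative of $t/(1+4t^2)$ has the form $a(t)e^{-|\omega|^2/(2+8t^2)}$, with $a=O(t^{-3/2})$ and $a'=O(t^{-5/2})$. Its supremum and total variation are $O(|\omega|^{-3/2})$. Hence
$$|\hat f(\omega)|\le C|\omega|^{-3/2}/|q(\omega)|.\tag{5.4}$$

*Step 4: summation.* By the divisor bound, the equation $k_2^2-k_1k_3=m$ has $O(X^{5/4})$ solutions with $|k|\le X$, uniformly in $m$. Summing (5.4) over dyadic shells shows that the terms of (5.2) with $q(k^*)\ne0$ total $O(R^{-7/2})$.

Every nonzero solution of $k_2^2=k_1k_3$ is $k=j(a^2,ab,b^2)$ with $j\ne0$ and $\gcd(a,b)=1$. The pair $(a,b)$ is unique up to sign, and $|k^*|=|j|(a^2+b^2)/\sqrt2$. By (5.3), the sum (5.2) equals
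$$\hat f(0)-c_0(\sqrt2\,\pi R)^{-5/2}\Psi(v)+O(R^{-7/2}).$$
Substitution in (5.1) completes the proof. ∎

### 5.2. Counting subset sums

Given positive integers $s_1,\dots,s_m,t$ in binary, it is #P-complete to count the sets $I$ with $s_I:=\sum_{i\in I}s_i=t$; see [14].

The expansion of the polylogarithm at $1$ [13, (25.12.12)] shows that $\vartheta(\theta)+c_1|\theta|^{3/2}$ is real analytic on $(-1,1)$, where $c_1=8\pi^2/3$. In particular, $\vartheta'$ is Hölder continuous with exponent $\frac12$, and $|\vartheta''(\theta)|\le C\|\theta\|^{-1/2}$.

**Lemma 5.2.** *From $s_1,\dots,s_m,t$ one can compute in polynomial time positive integers $H$ and $P\ge H^2$, and points $v,v'\in[0,1)^3\cap P^{-1}\mathbb Z^3$, with the following property. Put $h=P^{-12}$, $\mathbf e=(1,0,1)$ and*
$$\Delta\Psi(v)=\Psi(v+h\mathbf e)-2\Psi(v)+\Psi(v-h\mathbf e).$$
*Then*
$$\Big|\frac{H^2}{4c_1h^{3/2}}\big(\Delta\Psi(v')-\Delta\Psi(v)\big)-\#\{I:s_I=t\}\Big|\le\frac14 .\tag{5.5}$$

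*Proof. Step 1: the encoding.* Take $\ell\ge m$, linear in the input length and above an absolute constant, such that $G=2^\ell\ge1+t+\sum_is_i$. Let $p_i$ be the $i$th odd prime, and put
$$M=2G^2,\qquad D_i=p_i^{3\ell},\qquad D=\prod_{i=1}^mD_i,\qquad\delta=(2m+1)27^{-\ell}.$$
For large $\ell$ we have $6G^4\delta\le1$. Choose even integers $u_i$, prime to $p_i$, with $|u_i-s_iD_i/M|\le2$. Choose an odd integer $\tau$ with $|\tau-tD/M|\le1$. Set
$$w=\sum_{i=1}^mu_iD/D_i,\qquad a_I=\sum_{i\in I}u_iD/D_i-\tau .$$
Then $w$ is prime to $D$, each $a_I$ is odd, and
$$\big|a_I/D-(s_I-t)/M\big|\le\delta .\tag{5.6}$$
Let $H$ be the power of two in $[G\delta D,2G\delta D)$, so that $D\ge G^2H$. Put $P=DH^2$ and
$$F(a,b)=\frac{(Ha+\tau b)(Ha+\tau b-wb)}D+\frac{b^2}{H^2}.$$
Let $v$ be the coefficient vector of $F$ modulo $1$. Define $\tau',F',v'$ in the same way, with the same $u_i,D,H$, for the target $-1$. This target has no solution.

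Let $a,b$ be coprime. Then $F(a,b)\in\mathbb Z$ exactly when $b=Hb'$ for an integer $b'$ and $D$ divides $(a+\tau b')(a+\tau b'-wb')$. No $p_i$ divides both factors, since it would then divide $a$ and $b$. By the Chinese remainder theorem, $F(a,b)\in\mathbb Z$ therefore holds exactly when $(a,b)$ lies in one of the lattices
$$\Lambda_I=\mathbb Z(a_I,H)+\mathbb Z(D,0),$$
and the set $I$ is then unique.

*Step 2: short vectors.* Write $\mathfrak n=a^2+b^2$ and $Y=P^9$. Let $S$ be the sum of $1/\mathfrak n$ over coprime pairs with $\mathfrak n\le Y$ and $F(a,b)\in\mathbb Z$. Define $S'$ likewise for $F'$.

Suppose $s_I\ne t$. Then every nonzero vector $(a,Hb')\in\Lambda_I$ has length at least $GH$. This is clear if $b'=0$ or $|b'|\ge G$. Otherwise $1\le|b'(s_I-t)|\le M/2$, and (5.6) gives
$$|a|/D\ge1/M-G\delta\ge2G^2\delta\ge GH/D .$$
By a packing argument, $\Lambda_I$ contributes $O((GH)^{-2}\log Y)$ to $S$.

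Suppose $s_I=t$. Then $|a_I|\le H/G$, and the coprime pairs $\pm(a_I,H)$ contribute $2H^{-2}(1+O(G^{-2}))$. Their other multiples are not coprime. The remaining vectors are $(b'a_I+jD,\,b'H)$ with $j\ne0$, and their squared length is at least $(j^2D^2+b'^2H^2)/C$. Summing first over $b'$ and then over $j$ bounds their contribution by $C\log Y/(DH)\le C(GH)^{-2}\log Y$.

There are $2^m\le G$ sets $I$, and $\log Y$ is polynomial in $\ell$. So, as $\ell\to\infty$,
$$\tfrac12H^2(S-S')=\#\{I:s_I=t\}+o(1).\tag{5.7}$$

*Step 3: isolating the short vectors.* We have $\Delta\Psi(v)=\sum g_{F(a,b)}(\mathfrak n)$, summed over coprime pairs, where
$$g_\theta(X)=X^{-5/2}\big[\vartheta(\theta+hX)-2\vartheta(\theta)+\vartheta(\theta-hX)\big].$$
The values of $F$ and $F'$ lie in $P^{-1}\mathbb Z$, and $hY=P^{-3}$. For such $\theta$ and $X\le Y$, the local form of $\vartheta$ gives
$$g_\theta(X)=-2c_1h^{3/2}X^{-1}\mathbf 1_{\{\theta\in\mathbb Z\}}+O(h^2P^{1/2}X^{-1/2}).$$
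The terms with $\mathfrak n\le Y$ thus contribute $2c_1h^{3/2}(S-S')+O(h^{3/2}/P)$ to $\Delta\Psi(v')-\Delta\Psi(v)$.

For $\mathfrak n>Y$, we use cancellation between the two forms. Choose an integer $j$ with $jH\equiv\tau'-\tau\pmod D$. Then $F'(a,b)\equiv F(a+jb,b)\pmod1$. This shear permutes the residue classes modulo $P$ with $\gcd(a,b,P)=1$.

By Möbius inversion, the number of coprime pairs with $\mathfrak n\le X$ in such a class is
$$\sum_{d\le\sqrt X,\ \gcd(d,P)=1}\mu(d)\Big(\frac{\pi X}{d^2P^2}+O\Big(\frac{\sqrt X}d\Big)\Big).$$
The counts for two classes therefore differ by $O(X^{2/3})$. The Hölder continuity of $\vartheta'$ gives $|g_\theta(X)|\le Ch^{3/2}/X$ and $|g_\theta'(X)|\le Ch^{3/2}/X^2$. Partial summation over the at most $P^2$ matched pairs of classes bounds the difference of the tails by
$$CP^2h^{3/2}Y^{-1/3}=Ch^{3/2}/P .$$
Since $H^2/P=1/D$, these estimates and (5.7) prove (5.5) for large $\ell$. ∎

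**Theorem 5.3.** *There is a format with four species and three stages for which, for every $\kappa>7/4$, achieving order $\kappa$ under Assumptions 1–3 is #P-hard under polynomial-time Turing reductions. This holds both for the value and for the policy, on instances with $O(\log^6N)$ controls.*

*Proof.* We may assume $\kappa\le2$. Given a subset sum problem, apply Lemma 5.2. Form the six instances of Subsection 5.1 with parameters $v$, $v\pm h\mathbf e$, $v'$ and $v'\pm h\mathbf e$, and a common $L\ge\log P$. Their lengths are at most $L^C$.

The difference of second differences in (5.5) annihilates every polynomial of degree at most two, and in particular $\Pi_N$. By Theorem 5.1, six values of order $\kappa$ determine the first term in (5.5) with error at most $P^{19}L^CN^{7/4-\kappa}$. This is below $\frac18$ when $L$ is a large constant multiple of $\log P$. The constants $c_*$ and $c_1$ are computable in polynomial time, so rounding gives the number of solutions.

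For the policy, add three controls. The control *stop* has $c=0$, $\rho=4$ and the constant reward $-\theta$, where $|\theta|\le\frac14$. Two further controls have homes $4$ and $5$, rate $\rho=1$ and zero reward.

As in Step 1 of Theorem 5.1, the initial value $Q_N(x_0,0,\nu)$ is $U_N^v+O(L^4N^{-2})$ for *start* and $\theta+O(L^4N^{-2})$ for *stop*. It is at least $1-o(1)$ for every other control. The loss of a policy is at least $Q_N(x_0,0,\nu_0)-U_N$. Hence the first control of a policy of order $\kappa$ compares $\theta$ with $U_N^v$ correctly whenever they differ by more than $L^CN^{-\kappa}$. Bisection with $O(L)$ calls gives $U_N^v$ to order $\kappa$, and the first part applies. ∎

## 6. Conclusions and future directions

For staged control of jump processes with polynomial data and positive rates, the curse of dimensionality in the copy number can be removed up to the accuracy $N^{-7/4}$. Unless P = NP, no larger exponent is possible for the whole class. The obstacle comes from feedback on integer counts: open loop problems can be solved to every order, and short feedback policies exist at every order.

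The running time has an exponent that depends on the format, and we have not tried to make it practical. Several questions remain. One species allows every order and four species do not, which leaves two and three species open. It is also open whether the threshold changes when the number of controls is bounded. Finally, nonsmooth running costs and trajectories along which some rates vanish would need a replacement for Lemma 3.2.

## Appendix A. A technical lemma

**Lemma A.1.** *Let $Y\subset[-1,1]^d$ be simple, with $d$ bounded, and let $c,g$ be bounded simple functions on $Y$. Then $\int_Yc\,B_2(g)\,d\zeta$ and $\int_Yc\,d\zeta$ can be computed within $2^{-p}$ in time polynomial in $\sigma$ and $p$.*

*Proof.* Pad the input so that $p\le\sigma$. The second integral is obtained from the first by taking $g=0$. A bounded simple function is bounded by $2^{\sigma^C}$. We may assume $c\ge0$ by splitting $Y$. For $\delta>0$, let
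$$X=\{(t,\zeta,s):\zeta\in Y,\ 0<t-g(\zeta)<\delta,\ 0<s<c(\zeta)\}.$$
Since $B_2$ is Lipschitz, $\delta^{-1}\int_XB_2(t)$ differs from the desired integral by at most $2^d\delta\sup c$. After rescaling and renaming $d$ and $p$, it suffices to compute $\int_XB_2(ax_1+a')\,dx$ within $2^{-p}$, for simple $X\subset[0,1]^d$ and rational $a,a'$.

*Cells.* Let $P_d$ be the product of $x_d(1-x_d)$ and the nonzero integer polynomials in a quantifier-free description of $X$. For $i=d,\dots,1$, write $x'=(x_1,\dots,x_{i-1})$. Let $\tilde P_i$ be the squarefree part, with respect to $x_i$, of
$$\operatorname{Res}_y\big(P_i(x',y),\,P_i(x',2x_i-y)\big).$$
Let $P_{i-1}$ be the product of the leading coefficients of $P_i$ and $\tilde P_i$, the discriminant of $\tilde P_i$, and, if $i>1$, the factor $x_{i-1}(1-x_{i-1})$. Wherever $P_{i-1}\ne0$, the roots of $\tilde P_i$ are distinct and are exactly the midpoints of pairs of roots of $P_i$. In particular they include the roots of $P_i$ and, for real $x'$, their real parts.

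Define cells of level $i$ as the bands between consecutive real roots $y_-<y_+$ of $\tilde P_i$ in $[0,1]$, over cells of level $i-1$. Up to a null set, $X$ is a disjoint union of $\lesssim1$ cells of level $d$. The substitutions
$$x_i=y_-+\theta_i(y_+-y_-)$$
parametrize a cell of level $i$ by a map $\Phi_i$ on $(0,1)^i$. The Jacobian is the product of the band widths, and so it is at most $1$. We may therefore restrict to $\theta\in[\epsilon,1-\epsilon]^d$, with $\log(1/\epsilon)\lesssim1$.

*Claim.* There are $M_i\lesssim1$ such that, for every $\theta^0\in[\epsilon,1-\epsilon]^i$, the map $\Phi_i$ extends holomorphically to the polydisc
$$|\theta_j-\theta_j^0|<\min(\theta_j^0,1-\theta_j^0)/M_i,\qquad j\le i,$$
and satisfies $|\Phi_i|\le2^{M_i}$ and $|P_i\circ\Phi_i|\ge2^{-M_i}$ there.

For $i=0$ this holds because $P_0$ is a nonzero integer. Assume it for $i-1$. On the base polydisc, each factor of $P_{i-1}$ is bounded above by $2^{\sigma^C}$, and hence below by $2^{-\sigma^C}$. The roots of $\tilde P_i$ are thus holomorphic and bounded by $2^{\sigma^C}$, with mutual distances at least $2^{-\sigma^C}$. By continuity, a fixed subset of these branches gives the roots of $P_i$.

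Apply the Borel–Carathéodory inequality to the logarithms of the differences of distinct roots. After shrinking the polydisc by a factor $\lesssim1$, each difference stays within one percent of its value at the center.

By symmetry, suppose $\theta_i^0\le\frac12$. For a root $y$ of $P_i$, put $w=(y-y_-)/(y_+-y_-)$, with value $w^0$ at the center. There, $\operatorname{Re}y$ is a root of $\tilde P_i$, so $\operatorname{Re}w^0\notin(0,1)$. It follows that
$$|w^0-\theta_i^0|\ge\max(\theta_i^0,\ |w^0|/2).$$
On the smaller polydisc we have $|w-w^0|\le0.03|w^0|$ and $|\theta_i-\theta_i^0|\le\theta_i^0/10$, so $|w-\theta_i|\ge\epsilon/2$. Factoring $P_i$ over its roots now gives $|P_i\circ\Phi_i|\ge2^{-\sigma^C}$. This proves the claim.

*Integration.* Subdivide $[\epsilon,1-\epsilon]^d$ dyadically toward its faces, and then uniformly, into $\lesssim1$ rational boxes whose sides are a small constant fraction of the polydisc radii. On each polydisc the Jacobian is holomorphic and bounded by $2^{\sigma^C}$. Interpolation on an equally spaced grid therefore converges geometrically on the box, and degree $\lesssim1$ suffices.

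The node values are needed to $\lesssim1$ bits. They are obtained in polynomial time by isolating real roots at a bounded number of levels [1].

Finally, $x_1$ is affine in $\theta_1$, and its two coefficients may be replaced by rational approximations. The integral over a box of a polynomial times $B_2(a''\theta_1+a''')$ is evaluated exactly by repeated integration by parts, using periodic Bernoulli polynomials. The number of arithmetic operations depends only on the degree. ∎
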